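# The Price of an Approximation Oracle in Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many repeated decision problems have a linear objective that can be optimized only approximately. Kakade, Kalai and Ligett showed how to turn any $\alpha$-approximation algorithm into an online algorithm, with $\alpha$-regret of order $\sqrt T$ under full information and $T^{2/3}$ under bandit feedback. Hazan, Hu, Li and Li asked whether an efficient reduction can reach $\sqrt T$ in the bandit case. We show that in general it cannot. In dimension $d$, every learner that makes at most $e^{d/200}$ oracle calls has $\alpha$-regret $\Omega(\min\{T,dT^{2/3}\})$, which is tight in both $d$ and $T$. For packing and covering problems the answer is positive. We give polynomial-time algorithms with $\alpha$-regret $\tilde O(d^{3/2}\sqrt T)$ that make $\mathrm{poly}(d)\log T$ oracle calls per round. They adapt two devices from fairness-constrained bandits: working with the $2d$ vertices of an $L_1$-ball in place of an ellipsoid, and estimating single items in place of whole solutions.

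## 1 Introduction

A platform that repeatedly selects compatible advertisements, or a set of servers that covers its users, faces a hard optimization problem even when all values and costs are known. In practice it has an approximation algorithm. The values change over time, and often only the total value of the chosen solution is observed. A natural goal is to do nearly as well as the approximation algorithm would guarantee in hindsight. The shortfall is called the $\alpha$-regret.

Kakade, Kalai and Ligett [18] showed that bandit $\alpha$-regret of order $T^{2/3}$ is achievable with the approximation algorithm as a black box. Garber [10] and Hazan, Hu, Li and Li [14] greatly reduced the number of calls to the black box, but the rate remained $T^{2/3}$. The latter paper leaves the following problem open.

*Is there an efficient bandit algorithm with $\tilde O(\sqrt T)$ $\alpha$-regret that makes $\mathrm{poly}(\log T)$ oracle calls per round on average?*

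Our starting point is the work of Celis, Kapoor, Salehi and Vishnoi [7] on bandits whose sampling distribution must lie in a fairness polytope. They avoid an intractable optimization step in two ways. Their $L_1$-OFUL algorithm, following [9], replaces an ellipsoid by an $L_1$-ball and solves one linear program per vertex. Their second algorithm estimates the individual arms, so the number of vertices of the polytope plays no role. They also suggest using an approximate packing/covering solver for speed.

With such a solver and purely linear feedback, neither device applies as it stands. A multiplicative guarantee requires a nonnegative objective, whereas the vertices of a confidence ball can have negative entries. Moreover, the values of individual items are not observed.

We show that the first device can be recovered for packing problems and the second for covering problems. This gives $\sqrt T$ regret for independent set, set packing, set cover, vertex cover and Steiner tree, using any approximation algorithm for these problems. We then build an instance on which both devices fail, and prove that every other efficient method fails on it too. The open problem therefore has a negative answer in general.

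## 2 Bandit Optimization and Approximation Algorithms

Let $d\ge2$ and let $K\subseteq[0,1]^d$ be a compact set of *actions*. An adversary fixes in advance vectors $f_1,\dots,f_T\in[0,1]^d$ with $\langle a,f_t\rangle\le1$ for all $a\in K$. In round $t$ the learner plays $a_t\in K$, possibly at random, and observes only $r_t=\langle a_t,f_t\rangle$.

The learner can call an oracle $\mathcal O:\mathbb R_+^d\to K$. In the *minimization version*, $\alpha\ge1$ and

$$\langle w,\mathcal O(w)\rangle\le\alpha\min_{a\in K}\langle w,a\rangle,\qquad \mathsf{Regret}^\alpha_T:=\mathbb E\sum_t r_t-\alpha\min_{a\in K}\sum_t\langle a,f_t\rangle .$$

In the *maximization version*, $0<\alpha\le1$ and

$$\langle w,\mathcal O(w)\rangle\ge\alpha\max_{a\in K}\langle w,a\rangle,\qquad \mathsf{Regret}^\alpha_T:=\alpha\max_{a\in K}\sum_t\langle a,f_t\rangle-\mathbb E\sum_t r_t .$$

We write $a^\star$ for a best action in hindsight and $\Delta_m$ for the probability simplex in $\mathbb R^m$. We let $\|x\|_M=\sqrt{x^\top Mx}$. Inequalities between vectors are coordinatewise. Running times count operations on real numbers.

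## 3 Our Model

We distinguish three cases by what the learner knows about $K$.

**General sets.** As in [18, 10, 14], the learner is given an exploration basis. We take it to be a *barycentric spanner* [2]: linearly independent points $q_1,\dots,q_d\in K$ such that every action is a linear combination of them with coefficients in $[-1,1]$. The learner may play spanner points and oracle answers. No other point is known to be feasible.

**Packing sets** (maximization). The set $K$ contains $e_1,\dots,e_d$, and setting a coordinate of an action to zero gives another action. For $K\subseteq\{0,1\}^d$, the first condition only excludes items that appear in no action.

**Covering sets** (minimization). The set $K\subseteq\{0,1\}^d$ contains $\mathbf 1-e_j$ for every $j$, and setting a coordinate of an action to one gives another action. The first condition only excludes items that appear in every action. Such items can be found with one oracle call each and set aside. Their cost is common to all actions, so it cancels in our estimator and cannot increase the $\alpha$-regret.

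No spanner is needed in the last two cases.

| Result | Sets | Oracle calls | $\alpha$-regret |
|---|---|---|---|
| Kakade et al. [18] | general | $\mathrm{poly}(d,T)$ | $\mathrm{poly}(d)\,T^{2/3}$ |
| Garber [10], Hazan et al. [14] | general | at most $\mathrm{poly}(d)\,T\log T$ | $\mathrm{poly}(d)\,T^{2/3}$ |
| Theorem 1 | general | at most $e^{d/200}$ | $\Omega(\min\{T,dT^{2/3}\})$ |
| $L_1$-Cut (Theorem 2) | packing | $O(d^3T\log(dT))$ | $O(d^{3/2}\sqrt{T\log(dT)})$ |
| Add-One-Item (Theorem 3) | covering | $O(d^5T\log(dT))$ | $O(d^{3/2}\sqrt T)$ |

*Table 1: Total oracle calls and regret for fixed $\alpha$.*

## 4 Other Related Work

When the oracle is exact and accepts objectives of either sign, efficient $\sqrt T$ algorithms are known [15, 17]. Recent work gives simpler ones for adversarial [23] and stochastic [11] rewards. Theorem 1 with $\alpha=1$ shows that access to signed objectives is necessary for such results. Hadiji et al. [13] sharpen the use of per-arm estimates in [7], in a model where the sampled arm is observed.

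Lower bounds of order $T^{2/3}$ are classical when information must be bought with a costly action [8]. Related bounds hold for bandit Blackwell approachability [21] and for submodular bandits measured against a greedy benchmark [22]. Those bounds are statistical. Ours concerns a problem where $\sqrt T$ is statistically achievable. It combines costly information with a hidden optimum, a standard tool in oracle lower bounds (see, e.g., [16]). We know of no earlier bound of this order for bandit linear optimization with an approximation oracle.

Our algorithms borrow several tools. Dominating a point by a mixture of approximate solutions is due to Carr and Vempala [6], and Garber [10] used it online. Moving the point while searching for the mixture is due to [14]. Dropping items to match a target exactly is due to Lavi and Swamy [19]. Sampling the endpoints of an ellipsoid's axes comes from [1], and taking the ellipsoid from an exponential family comes from [5]. Shallow cuts and cuts near a centroid come from [12] and [3].

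## 5 Algorithmic Results

We first state the limit on all black-box reductions, and then the two algorithms.

**Theorem 1.** *Fix either version of the problem and a ratio $\alpha$. There are $c>0$ and $d_0$, depending only on $\alpha$, such that the following holds for all $d\ge d_0$ and $T\ge1$. For every learner for general sets that makes at most $e^{d/200}$ oracle calls in expectation, there is an instance on which*

$$\mathsf{Regret}^\alpha_T\ge c\,\min\{T,\;dT^{2/3}\}.$$

*In the minimization version, $c$ and $d_0$ are absolute constants, $K\subseteq\{0,1\}^d$, the oracle is exact on $\mathbb R^d_+$, and the best action has total cost zero.*

**Theorem 2.** *On a packing set, $L_1$-Cut (Algorithm 1) has*

$$\mathsf{Regret}^\alpha_T=O\Big(d^{3/2}\sqrt{T\log(dT/\alpha)}\Big).$$

*It makes $O(d^3T\log(dT/\alpha))$ oracle calls in total and runs in time $\mathrm{poly}(d,T,1/\alpha)$.*

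**Theorem 3.** *Let $\alpha>1$ and $\beta=\min\{\alpha-1,1/2\}$. On a covering set, Add-One-Item (Algorithm 2) has*

$$\mathsf{Regret}^\alpha_T\le 11\,\alpha\, d^{3/2}\sqrt{T/\beta}.$$

*It makes $O(d^5\log(\alpha dT))$ oracle calls per round and runs in polynomial time.*

Taking $T$ to be a large power of $d$ in Theorem 1 shows that no learner with $\mathrm{poly}(d,T)$ calls has regret $\mathrm{poly}(d)\,T^{\theta}$ for any $\theta<2/3$. The spanner in our instance has constant condition number, so allowing a dependence on its conditioning does not help. Appendix A checks that the known method achieves $O(dT^{2/3})$ in our normalization. Thus Theorem 1 is tight for every fixed $\alpha$.

The obstacle is the number of calls. A learner with unlimited calls can query a net of $\Delta_d$ with $L_1$-mesh $1/(dT)$. One of the $(dT)^{O(d)}$ answers is then within an additive $1+\alpha$ of the benchmark. Running the algorithm of [4] on these answers gives $\alpha$-regret $O(d\sqrt{T\log(dT)}+\alpha)$.

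**$L_1$-Cut.** The algorithm runs continuous exponential weights on an explicit polytope $P$ that contains $\alpha K$. To explore, it would like to play any point of a small ellipsoid around its current mean. It settles for the $2d$ vertices of an inscribed $L_1$-ball. Unlike the ball of $L_1$-OFUL, this ball consists of decisions, so each vertex can be tested with nonnegative queries. A failed test gives a cut that removes a constant fraction of the weight. A successful test gives a mixture that nearly dominates the vertex, and we remove the excess by dropping items.

> **Algorithm 1: $L_1$-Cut**
>
> Set $D=dT/\alpha$, $\ell=\ln D$, $\eta=\sqrt{\ell/(dT)}$ and $\varepsilon=1/(1000D^4)$. Initialize $P=[0,1]^d$ and $F=0$. In each round:
>
> 1. If $\|F\|_\infty>T/\alpha$ or $T$ cuts have been made, *quit*: play $0$ in all remaining rounds.
> 2. Let $p$ be the density on $P$ proportional to $e^{\langle F,y\rangle}$, with mean $\mu$ and covariance $\Sigma$. Compute $m$ and a symmetric positive definite $A$ with $\|m-\mu\|_{\Sigma^{-1}}\le1/T$ and $\Sigma/2\preceq A^2\preceq2\Sigma$.
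> 3. Test the points $x^{j,s}=m+\frac{s}{10}Ae_j$ for $j\in[d]$ and $s=\pm1$. A test of $x$ returns either $w\in\Delta_d$ with $\langle w,x\rangle>\langle w,\mathcal O(w)\rangle$, or a mixture of oracle answers with mean $b\ge x-\varepsilon\mathbf 1$.
> 4. If the test of some $x$ returned $w$, *cut*: replace $P$ by $\{y\in P:\langle w,y\rangle\le\langle w,x\rangle\}$ and return to Step 1.
> 5. Draw $(J,s)$ uniformly, and draw an action from the mixture for $x=x^{J,s}$. Keep each nonzero coordinate $i$ with probability $\min\{1,x_i/b_i\}$, and otherwise set it to zero. Play the result and observe $r$.
> 6. Set $\hat f=10\,d\,s\,r\,A^{-1}e_J$ and $F\leftarrow F+\eta\hat f$.

**Add-One-Item.** For covering sets, the scaled benchmark $\alpha a^\star$ lies outside the unit cube, so no mixture can match it exactly. We estimate single items instead. Let $D_j$ be the diagonal matrix with entry $1$ at position $j$ and $\alpha$ elsewhere. Two oracle calls give a solution that loses no approximation factor on item $j$. The saved budget pays for adding $j$ at random, and this gives an unbiased estimate of its cost.

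For $u\in(0,1)^d$, $v\in\mathbb R^d$ and $a\in\{0,1\}^d$, define

$$\mathrm{tilt}(u,v)_i=\frac{u_ie^{v_i}}{1-u_i+u_ie^{v_i}},\qquad \Psi_a(u)=-\sum_i\big(a_i\ln u_i+(1-a_i)\ln(1-u_i)\big).$$

> **Algorithm 2: Add-One-Item**
>
> Set $\eta=\sqrt{\beta/(dT)}$ and $\gamma=2\sqrt{d/(\beta T)}$. Initialize $\tilde u=\frac12\mathbf 1$. In each round:
>
> 1. Find $u\in(0,1)^d$ with $\Psi_a(u)\le\Psi_a(\tilde u)$ for all $a\in K$, together with mixtures of oracle answers whose means satisfy $b^j\le D_ju+\gamma\mathbf 1$ for $j\in[d]$.
> 2. Set $\pi_j=\gamma+(1-\gamma)(1-b^j_j)$ and $\rho_j=\min\{\frac12,(\alpha-1)u_j+\gamma\}$.
> 3. Draw $J$ uniformly. With probability $\gamma$ let $a=\mathbf 1-e_J$. Otherwise draw $a$ from the $J$-th mixture.
> 4. If $a_J=1$, play $a$ and set $\hat f=0$. Otherwise draw $\xi\sim\mathrm{Bernoulli}(\rho_J)$, play $a+\xi e_J$, observe $r$, and set
> $$\hat f=\frac{d\,r}{\pi_J}\Big(\frac{\xi}{\rho_J}-\frac{1-\xi}{1-\rho_J}\Big)e_J .$$
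> 5. Set $\tilde u\leftarrow\mathrm{tilt}(u,-\eta\hat f)$.

**The hard instance.** Items come in pairs, and a hidden action takes the better item of every pair. Every other near-optimal action treats the two items of a pair alike, so it gives no information about which is better. The oracle discloses the hidden action only to a query that already identifies most of the better items. Identifying them requires spanner points, each of which incurs constant regret.

## 6 Proofs

### 6.1 Proof of Theorem 1

**Notation for the proof.** Let $n=10\lfloor d/50\rfloor$. Take $d\ge600$, and in the maximization version also take $d$ large enough that $n\ge2/\alpha$. Then $n\ge d/6\ge100$, and $M:=e^{d/200}$ satisfies $4M\le e^{n/25}$.

Split the coordinates into three groups:

- $2n$ *signal* coordinates, with unit vectors $e_{i,s}$ for $i\in[n]$ and $s\in\{\pm1\}$;
- $2n$ *noise* coordinates, with unit vectors $e'_{i,s}$;
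- a set $X$ of $d-4n\ge n$ remaining coordinates.

The spanner consists of the *probes* $e_{i,s}+e'_{i,s}$, the vectors $e'_{i,s}$, and the vectors $e_x$ for $x\in X$.

Draw $z\in\{\pm1\}^n$ uniformly and set $\delta=\min\{1,nT^{-1/3}\}$. In each round, independently draw $B_t\sim\mathrm{Bernoulli}(1/2)$, $C_t\sim\mathrm{Bernoulli}(\delta)$ and a uniform $I_t\in[n]$. Put

$$g_t=B_t\sum_{i,s}e'_{i,s}+(1-B_t)\,C_t\,e_{I_t,-z_{I_t}} .$$

For each $L\subseteq[n]$ of size $n/10$, define an action $b_L$ as in the table below. Let $K_0$ consist of the spanner and all the $b_L$.

| | Minimization | Maximization |
|---|---|---|
| $b_L$ | $\sum_{i\in L}(e_{i,+}+e_{i,-})$ | $\alpha\big(\mathbf 1_X+\sum_{i\notin L}(e_{i,+}+e_{i,-})\big)$ |
| hidden action $h$ | $\sum_ie_{i,z_i}$ | $\alpha\big(\mathbf 1_X+\sum_ie_{i,-z_i}\big)$ |
| $K$ | $K_0\cup\{h\}$ | $K_0\cup\{h,\,h/\alpha\}$ |
| $f_t$ | $g_t+\mathbf 1_X$ | $\frac\alpha2g_t+\frac1{2\lvert X\rvert}\mathbf 1_X$ |

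All values $\langle a,f_t\rangle$ lie in $[0,1]$. Every action outside the spanner lies in $[0,1]^d$ and vanishes on the noise coordinates. Its spanner coefficients therefore lie in $[-1,1]$, so the spanner is barycentric.

Let $\mathcal O_0(w)$ be an exact optimizer over $K_0$, with ties broken independently of $z$. Call a query $w$ *revealing* if $h$ is strictly better than $\mathcal O_0(w)$ under $w$. The oracle $\mathcal O$ returns $h$ on revealing queries and $\mathcal O_0(w)$ on all others. It is exact for $K_0\cup\{h\}$, and hence it is an $\alpha$-approximation oracle for $K$. The learner's actions all lie in $K_0\cup\{h\}$.

Let $\mathrm{gap}(a)$ be the expected one-round shortfall of $a$ relative to $h$, given $z$. In the minimization version $h$ always costs zero. In the maximization version the benchmark is at least $\alpha\sum_t\langle h/\alpha,f_t\rangle$. In both versions, therefore, the $\alpha$-regret averaged over the instance is at least $\mathbb E\sum_t\mathrm{gap}(a_t)$.

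**Technical lemmas.** Let $\kappa=1/20$ for minimization and $\kappa=\alpha^2/40$ for maximization.

**Lemma 1.** *Every spanner point has gap at least $\kappa$, and every $b_L$ has gap $\kappa\delta$. Within $K_0$, only probes have an observation law that depends on $z$. Up to a known scale, a probe's observation is Bernoulli with mean $\frac12$ or $\frac12+\frac{\delta}{2n}$.*

*Proof.* We have $\langle e_{i,s}+e'_{i,s},g_t\rangle=B_t+(1-B_t)C_t\mathbf 1\{I_t=i,\ s=-z_i\}$, which has the stated law. The value of any other action in $K_0$ is a function of $(B_t,C_t,I_t)$ alone.

For minimization, spanner points have expected cost at least $1/2$, and $b_L$ has expected cost $\delta/20$.

For maximization, $h$ has mean $\frac\alpha2+\frac{\alpha^2\delta}4$ and $b_L$ has mean $\frac\alpha2+\frac9{10}\cdot\frac{\alpha^2\delta}4$. A spanner point has mean at most $\max\{\frac\alpha4+\frac{\alpha}{4n},\frac1{2n}\}\le\frac{3\alpha}8$, so its gap is at least $\alpha/8\ge\kappa$. ∎

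**Lemma 2.** *A fixed query $w\ge0$ is revealing with probability at most $e^{-2n/25}$ over $z$.*

*Proof.* Let $W_i=w_{i,+}+w_{i,-}$. Let $L$ contain the $n/10$ indices with the smallest $W_i$, and let $\tau=\max_{i\in L}W_i$. If $w$ is revealing, then $h$ is strictly better than $b_L$. In both versions this means

$$\sum_{i=1}^n w_{i,z_i}<\sum_{i\in L}W_i\le\frac{\tau n}{10}.$$

In particular $\tau>0$. Let $\hat z_i$ be a sign that minimizes $w_{i,s}$. Each $i\notin L$ with $z_i\ne\hat z_i$ contributes at least $W_i/2\ge\tau/2$ to the left side, so there are fewer than $n/5$ such indices. Thus $z$ and $\hat z$ differ in fewer than $3n/10$ places. The vector $\hat z$ depends only on $w$, so Hoeffding's inequality bounds the probability by $e^{-2(1/5)^2n}$. ∎

**Proof of Theorem 1.** Let $N=\lfloor n^3/(100\delta^2)\rfloor$. Define the *masked run* as the learner's run with $\mathcal O_0$ in place of $\mathcal O$, using the same random seed and the same $f_t$. Stop it just before it would play more than $N$ probes or make more than $4M$ calls. Let $E$ be the event that the masked run makes a revealing query.

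Let $\mathbb P$ be the joint law of $z$, the seed and the observations of the masked run. Let $\mathbb Q$ be the corresponding law when every probe has Bernoulli mean $1/2$. By Lemma 1, the queries are independent of $z$ under $\mathbb Q$. Lemma 2 then gives

$$\mathbb Q(E)\le4Me^{-2n/25}\le e^{-n/25}.$$

The divergence of $\mathrm{Bernoulli}(\frac12+x)$ from $\mathrm{Bernoulli}(\frac12)$ is at most $4x^2$. At most $N$ probes are played, so the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le N\delta^2/n^2\le n/100$. By data processing, $\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. Hence

$$\mathbb P(E)\le\frac{n/100+\ln2}{n/25}\le\frac12 .$$

Outside $E$, the real run agrees with the masked run until the latter stops. By Markov's inequality, the real run makes more than $4M$ calls with probability at most $1/4$. So with probability at least $1/4$, the real run either plays $N+1$ probes or stays in $K_0$ for all $T$ rounds. All playable actions have nonnegative gap, and Lemma 1 gives

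$$\mathbb E\sum_t\mathrm{gap}(a_t)\ge\frac\kappa4\min\Big\{\frac{n^3}{100\delta^2},\ \delta T\Big\}\ge\frac{\kappa}{400}\min\{T,\ nT^{2/3}\}.$$

Some fixed $z$ and $f_1,\dots,f_T$ give at least this regret. Since $n\ge d/6$, the theorem follows. ∎

### 6.2 Proof of Theorem 2

We may assume $T\ge900\,d\ell$, since otherwise the trivial bound $T$ suffices.

**Technical lemmas.** The first lemma is the standard ellipsoid argument behind [6, 10], in a form that serves both algorithms.

**Lemma 3.** *Let $k\ge2$, $R\ge1$ and $0<\varepsilon<1$. Suppose a procedure, given $w\in\Delta_k$, either halts or returns $G\in[-R,R]^k$ with $\langle w,G\rangle\le0$. With $O(k^2\log(kR/\varepsilon))$ runs and polynomial extra time, we can either make it halt or find a convex combination of returned vectors that is at most $\varepsilon\mathbf 1$.*

*Proof.* Run the ellipsoid method from a ball of radius $\sqrt k$ containing $[0,1]^k$. If the center $c$ is outside $(0,1)^k$, cut parallel to a facet of the cube. Otherwise run the procedure on $c/\|c\|_1$. If it halts or returns $G=0$, we are done. If not, keep the halfspace $\{w:\langle w-c,G\rangle\ge0\}$, which contains $\{w:\langle w,G\rangle\ge0\}$.

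The ellipsoid always contains $W=\{w\in[0,1]^k:\langle w,G\rangle\ge0\text{ for all returned }G\}$. After the stated number of steps, its volume is below $(\varepsilon/(kR))^k$. If some $w\in\Delta_k$ had $\langle w,G\rangle\ge\varepsilon$ for all returned $G$, then $W$ would contain a cube of side $\varepsilon/(kR)$, which is impossible. So $\max_{w\in\Delta_k}\min_G\langle w,G\rangle<\varepsilon$, and the dual linear program gives the convex combination. ∎

To test $x$ in Step 3, take $G=x-\mathcal O(w)$ and halt if $\langle w,G\rangle>0$. When this happens, $\langle w,x\rangle>\alpha\langle w,a\rangle$ for all $a\in K$. Therefore **$P$ always contains $\alpha\,\mathrm{conv}(K)$**. In particular it contains the simplex $S=\mathrm{conv}\{0,\alpha e_1,\dots,\alpha e_d\}$, whose volume is $\alpha^d/d!$.

**Lemma 4** (Lovász and Vempala [20, Lemmas 5.4, 5.5 and 5.7]). *Let $Y$ be a real log-concave variable with mean $0$ and variance $1$. Then $\mathbb P(Y\ge0)\ge1/e$, the density of $Y$ is at most $1$, and $\mathbb P(|Y|>u)\le e^{1-u}$ for $u\ge0$.*

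One-dimensional marginals of $p$ are log-concave, so Lemma 4 applies to them. We use two consequences.

First, $\mathbb E|Y|^k\le e\,k!$. Hence, for $0\le\sigma\le1/2$,

$$\mathbb Ee^{\sigma Y}\le1+e\sum_{k\ge2}\sigma^k\le e^{6\sigma^2}.\tag{1}$$

Second, $\|x^{j,s}-\mu\|_{\Sigma^{-1}}\le1/T+\sqrt2/10\le1/5$. So every open halfspace whose boundary contains $x^{j,s}$ has $p$-mass at least $1/e-1/5>1/6$. It follows that **every cut removes at least a sixth of the mass**. It also follows that $x^{j,s}\in P\subseteq[0,1]^d$, so Step 5 is well defined.

**Lemma 5.** *In a round in which the algorithm does not quit, condition on everything before Step 5. Then, for all $y\in[0,1]^d$,*

$$|\langle y-\mu,\ \mathbb E\hat f-f_t\rangle|\le\frac1T,\qquad \mathbb E\,r\ge\langle\mu,f_t\rangle-\frac{d+1}T.$$

*Moreover, $\|\hat f\|_\Sigma\le15d$ always.*

*Proof.* We first bound $\Sigma$ from below. Fix a unit vector $v$ and let $\sigma=\|v\|_\Sigma$. By Chebyshev's inequality, the slab $U=\{y\in P:|\langle v,y-\mu\rangle|\le2\sigma\}$ has mass at least $3/4$.

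Let $\lambda=1/(16D)$ and $c\in S$. The map $y\mapsto(1-\lambda)y+\lambda c$ sends $P$ into $P$. Since $\|F\|_1\le D$, the image of $U$ has mass at least $\frac34(1-\lambda)^de^{-\lambda D}>\frac12$. The image therefore meets $U$, which gives $\lambda|\langle v,c-\mu\rangle|\le4\sigma$.

Some $i$ has $|v_i|\ge d^{-1/2}$, so one of the choices $c\in\{0,\alpha e_i\}$ has $|\langle v,c-\mu\rangle|\ge\alpha/(2\sqrt d)$. Thus $\sigma\ge\alpha/(128D\sqrt d)$ for every $v$, and the operator norm of $A^{-1}$ is at most $182D\sqrt d/\alpha$.

Given $(J,s)=(j,s)$, the played action has mean $\min\{x^{j,s},b\}$, taken coordinatewise. This lies between $x^{j,s}-\varepsilon\mathbf 1$ and $x^{j,s}$. Averaging over $(J,s)$ gives

$$\mathbb E\hat f=f_t+A^{-1}\zeta\quad\text{for some }\zeta\text{ with }\|\zeta\|_\infty\le5\varepsilon d .$$

So $|\langle y-\mu,A^{-1}\zeta\rangle|\le910\,\varepsilon Dd^{5/2}/\alpha\le1/T$, which is the first claim.

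For the second claim, $\mathbb E\,r\ge\langle m,f_t\rangle-\varepsilon d$ and $|\langle m-\mu,f_t\rangle|\le\|f_t\|_\Sigma/T\le d/T$. The last claim follows from $A^{-1}\Sigma A^{-1}\preceq2I$ and $r\le1$. ∎

**Proof of Theorem 2.** Call a round *active* if it reaches Step 5. Define the affine functions

$$L_t(y)=\eta\sum_{\text{active }t'<t}\langle y-\mu_{t'},\hat f_{t'}\rangle .$$

The gradient of $L_t$ is the current $F$. Consider the potential $Z=\int_Pe^{L_t(y)}\,dy$, which starts at $1$. A cut multiplies it by at most $5/6\le e^{-1/6}$. Since $15\eta d\le1/2$, Lemma 5 and (1) show that an update multiplies it by at most $e^{1350\eta^2d^2}$. So whenever $N$ cuts have been made,

$$\ln Z\le1350\,d\ell-N/6 .$$

Let $V\subseteq\alpha\,\mathrm{conv}(K)$ have centroid $g$ and volume at least $e^{-d\ell}$. Jensen's inequality gives $\ln Z\ge L_t(g)-d\ell$. With $H=1351\,d\ell$, we conclude that at all times

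$$H-L_t(g)\ge N/6\ge0.\tag{2}$$

*Active rounds.* Take $V=(1-\frac1T)\alpha a^\star+\frac1TS$, which has volume at least $(\alpha/(dT))^d=e^{-d\ell}$. Its centroid $g$ satisfies $\langle g,f_t\rangle\ge\alpha\langle a^\star,f_t\rangle-1/T$. By Lemma 5 and (2),

$$\mathbb E\sum_{\text{active }t}\big(\alpha\langle a^\star,f_t\rangle-r_t\big)\le\frac{\mathbb E\,L_{T+1}(g)}\eta+d+3\le\frac H\eta+d+3=O\big(d^{3/2}\sqrt{T\ell}\big).$$

*Rounds after quitting.* Let $g_0$ be the centroid of $S/2$, and let $g_i=g_0+\frac\alpha2e_i$ be the centroid of $(\alpha e_i+S)/2$. These sets lie in $S$ and have volume at least $e^{-d\ell}$. By (2), the variables $Y^i_t=H-L_t(g_i)$ are nonnegative.

By Lemma 5, each $Y^i_t$ has conditional drift at most $\eta(d+1)$ per round. So $Y^i_t+\eta(d+1)(T+1-t)$ is a nonnegative supermartingale, and Ville's inequality gives

$$\mathbb P\Big(\max_tY^i_t\ge T/6\Big)\le\frac{6\,(H+\eta(d+1)T)}T .$$

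If the algorithm quits after $T$ cuts, then $Y^0_t\ge T/6$ by (2). If it quits because $|F_i|>T/\alpha$, then the identity $F_i=\frac2\alpha(Y^0_t-Y^i_t)$ gives $\max\{Y^0_t,Y^i_t\}>T/2$. The expected regret after quitting is therefore at most

$$6(d+1)\big(H+\eta(d+1)T\big)=O\big(d^2\ell+d^{3/2}\sqrt{T\ell}\big)=O\big(d^{3/2}\sqrt{T\ell}\big).$$

*Running time.* Steps 2 and 3 are executed at most $2T$ times. By Lemma 3, each execution makes $O(d^3\ell)$ oracle calls.

Step 2 makes no calls. The polytope $P$ has at most $2d+T$ explicit constraints and lies between $S$ and the unit cube, and $\|F\|_\infty\le T/\alpha$. The log-concave sampler of [20] therefore draws from $p$, within any inverse-polynomial total variation distance, in polynomial time. Polynomially many samples give $m$ and $A$ with failure probability at most $T^{-2}$. The analysis above assumed no failure. If a failure makes a step undefined, the algorithm quits. Failures add at most $2$ to the regret. ∎

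### 6.3 Proof of Theorem 3

We may assume $\gamma\le1/2$, since otherwise $T<4\sqrt{dT/\beta}$ and the bound is trivial. Since $\mathbf 1\in K$, we have $\|f_t\|_1\le1$. The function $\Psi_a$ is convex and nonnegative, and

$$\Psi_a(\mathrm{tilt}(u,v))-\Psi_a(u)=\sum_i\ln(1-u_i+u_ie^{v_i})-\langle a,v\rangle.\tag{3}$$

**Technical lemmas.**

**Lemma 6.** *Given $j$ and $w\ge0$ with $\|w\|_1\le1$, two oracle calls give an action $\mathcal O_j(w)$ with $\langle w,\mathcal O_j(w)\rangle\le\langle w,D_ja\rangle$ for all $a\in K$.*

*Proof.* Let $a^0$ be the oracle's answer when $w_j$ is replaced by $2\alpha$. Let $a^1$ be its answer when $w_j$ is replaced by $0$. Return whichever is cheaper under $w$.

In the first query, $\mathbf 1-e_j$ costs at most $1$. So $a^0$ costs at most $\alpha$, and hence $a^0_j=0$. If $a_j=0$, then $\langle w,a^0\rangle\le\alpha\sum_{i\ne j}w_ia_i$. If $a_j=1$, then $\langle w,a^1\rangle\le w_j+\alpha\sum_{i\ne j}w_ia_i$. In each case the right side equals $\langle w,D_ja\rangle$. ∎

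**Lemma 7.** *Step 1 of Algorithm 2 can be carried out in polynomial time with $O(d^5\log(\alpha dT))$ oracle calls.*

*Proof.* We apply Lemma 3 with $k=d^2$, $R=\alpha+1$ and $\varepsilon=\gamma/2$. Given $w=(w^1,\dots,w^d)\in\Delta_{d^2}$, let

$$v=\sum_jD_jw^j,\qquad c=\sum_j\langle w^j,\mathcal O_j(w^j)\rangle .$$

By Lemma 6, $\langle v,a\rangle\ge c$ for all $a\in K$.

If $\langle v,\tilde u\rangle\ge c-\varepsilon$, put $u(w)=\tilde u$. Otherwise, note that $\langle v,\mathrm{tilt}(\tilde u,\lambda v)\rangle$ increases continuously to $\langle v,\mathbf 1\rangle\ge c$ as $\lambda\to\infty$. Find by bisection a $\lambda>0$ for which it lies in $[c-\varepsilon,c]$, and put $u(w)=\mathrm{tilt}(\tilde u,\lambda v)$. By (3), the derivative of $\Psi_a$ along this path is $\langle v,\mathrm{tilt}(\tilde u,\lambda'v)-a\rangle$, which is nonpositive for $\lambda'\le\lambda$. In either case $\Psi_a(u(w))\le\Psi_a(\tilde u)$ for all $a\in K$.

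The procedure returns

$$G=\big(\mathcal O_j(w^j)-D_ju(w)-\varepsilon\mathbf 1\big)_{j\in[d]},$$

which satisfies $\langle w,G\rangle=c-\langle v,u(w)\rangle-\varepsilon\le0$. It never halts, so Lemma 3 gives convex weights on the queries. Let $u$ be the corresponding average of the points $u(w)$. Let the $j$-th mixture put the same weights on the actions $\mathcal O_j(w^j)$. Then $b^j\le D_ju+2\varepsilon\mathbf 1$, and convexity gives $\Psi_a(u)\le\Psi_a(\tilde u)$. There are $O(d^4\log(\alpha dT))$ runs, each with $2d$ oracle calls. ∎

**Lemma 8.** *Conditionally on everything before Step 3,*

$$\mathbb E\,r\le\alpha\langle u,f_t\rangle+3\gamma,\qquad \mathbb E\hat f=f_t,\qquad \sum_ju_j(1-u_j)\,\mathbb E\hat f_j^2\le\frac{4d^2}\beta .$$

*Moreover, $\eta\|\hat f\|_\infty\le1$ always.*

*Proof.* Given $J=j$, the mean of the played action is at most

$$b^j+\gamma\mathbf 1+\rho_je_j\le D_ju+(\alpha-1)u_je_j+3\gamma\mathbf 1=\alpha u+3\gamma\mathbf 1 .$$

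Together with $\|f_t\|_1\le1$, this gives the first claim.

The event $\{J=j,\ a_j=0\}$ has probability $\pi_j/d$. On it, $r=\langle a,f_t\rangle+\xi f_{t,j}$. So the expectation over $\xi$ of $r\big(\frac\xi{\rho_j}-\frac{1-\xi}{1-\rho_j}\big)$ is $f_{t,j}$, and $\hat f$ is unbiased. Since $r\le1$ and $\rho_j\le1/2$, we also have

$$\mathbb E\hat f_j^2\le\frac{2d}{\pi_j\rho_j},\qquad|\hat f_j|\le\frac d{\pi_j\rho_j}.$$

Now $\pi_j\ge\gamma$ and $\pi_j\ge1-b^j_j\ge1-u_j-\gamma$. Adding these gives $\pi_j\ge(1-u_j)/2$. Also $\rho_j\ge\max\{\beta u_j,\gamma\}$. Hence $\pi_j\rho_j\ge\beta u_j(1-u_j)/2$, which gives the variance bound.

Finally, $\pi_j\rho_j\ge\gamma\beta/2$ if $u_j\ge1/2$, and $\pi_j\rho_j\ge\gamma/4\ge\gamma\beta/2$ otherwise. So $\eta|\hat f_j|\le2\eta d/(\gamma\beta)=1$. ∎

**Proof of Theorem 3.** Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to a centered Bernoulli variable. This gives

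$$\ln(1-u+ue^v)\le uv+u(1-u)v^2\qquad\text{for }|v|\le1 .$$

By (3) and Lemma 8, Step 5 changes $\Psi_{a^\star}$ in conditional expectation by at most

$$-\eta\langle u_t-a^\star,f_t\rangle+4\eta^2d^2/\beta .$$

Step 1 does not increase $\Psi_{a^\star}$. The potential starts at $d\ln2$ and stays nonnegative, so

$$\mathbb E\sum_t\langle u_t-a^\star,f_t\rangle\le\frac{d\ln2+4\eta^2d^2T/\beta}{\eta}\le5d^{3/2}\sqrt{T/\beta}.$$

The first claim of Lemma 8 now gives

$$\mathsf{Regret}^\alpha_T\le5\alpha d^{3/2}\sqrt{T/\beta}+3\gamma T\le11\,\alpha\,d^{3/2}\sqrt{T/\beta}.\qquad∎$$

## 7 Conclusion

For every fixed $\alpha$, efficient black-box reductions from bandit linear optimization to $\alpha$-approximation have optimal regret of order $\min\{T,dT^{2/3}\}$. Being able to drop items from a solution, or to add items to it, is enough to obtain the $\sqrt T$ rate asked for in [14].

Two questions remain. We do not know whether the factor $d^{3/2}$ in Theorems 2 and 3 can be reduced to $d$. Also, Theorem 1 concerns black-box access, so it leaves room for $\sqrt T$ algorithms tailored to specific problems that are neither packing nor covering, such as the metric traveling salesman problem.

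## References

1. J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
2. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
3. D. Bertsimas, S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.
4. S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
5. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
6. R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.
7. L. E. Celis, S. Kapoor, F. Salehi, N. K. Vishnoi. An algorithmic framework to control bias in bandit-based personalization. arXiv:1802.08674.
8. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
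9. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
10. D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
11. A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. H. Hadiji, S. Gerchinovitz, J.-M. Loubes, G. Stoltz. Diversity-preserving $K$-armed bandits, revisited. *TMLR*, 2024.
14. E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
15. E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.
16. E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
17. S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
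18. S. Kakade, A. T. Kalai, K. Ligett. Playing games with approximation algorithms. STOC, 2007; *SIAM Journal on Computing*, 2009.
19. R. Lavi, C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 2011.
20. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
21. R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. Online learning via offline greedy algorithms: applications in market design and optimization. EC, 2021.
22. A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. NeurIPS, 2024.
23. C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.

## Appendix A: The Matching Upper Bound for General Sets

We restate the method of [18, 14] in our normalization. It gives $\mathsf{Regret}^\alpha_T\le2\alpha^{2/3}dT^{2/3}+1$, with $O(d^2\log(dT))$ calls per round for fixed $\alpha$.

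Let $s=1$ for minimization and $s=-1$ for maximization. Let $Q$ have columns $q_1,\dots,q_d$, and put $y^\star=\alpha Q^{-1}a^\star$, so that $\|y^\star\|_2\le\alpha\sqrt d$. Let $\gamma=\alpha^{2/3}dT^{-1/3}$. We may assume $\gamma\le1$, since otherwise the bound is trivial. Set $\eta=\alpha\sqrt{\gamma/(dT)}$ and start from $\tilde y=0$.

In each round, let $y(w)$ be the Euclidean projection of $\tilde y$ onto $\{y:s\langle w,\mathcal O(w)-Qy\rangle\le0\}$. This halfspace contains $y^\star$. Apply Lemma 3 with $G=s(\mathcal O(w)-Qy(w))$ and $\varepsilon=1/(dT)$. Averaging gives a point $y$ and a mixture with mean $b$ such that

$$\|y-y^\star\|_2\le\|\tilde y-y^\star\|_2,\qquad s(b-Qy)\le\varepsilon\mathbf 1 .$$

With probability $1-\gamma$, play from the mixture and set $\hat g=0$. Otherwise play a uniformly random $q_J$ and set $\hat g=(d/\gamma)\,r\,e_J$. Then update $\tilde y=y-s\eta\hat g$. The distance to $y^\star$ grows by at most $\eta d/\gamma$ per round, so the parameter $R$ in Lemma 3 is polynomially bounded.

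We have $\mathbb E\hat g=Q^\top f_t$ and $\mathbb E\|\hat g\|_2^2\le d^2/\gamma$. Telescoping $\|\tilde y-y^\star\|_2^2$ gives

$$\mathbb E\sum_ts\,\langle Qy_t-\alpha a^\star,f_t\rangle\le\frac{\alpha^2d}{2\eta}+\frac{\eta Td^2}{2\gamma}=\alpha^{2/3}dT^{2/3}.$$

Exploration adds at most $\gamma T=\alpha^{2/3}dT^{2/3}$ to the regret, and the tolerance $\varepsilon$ adds at most $1$. ∎
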